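\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Crev}{\mathcal{C}^{\leftarrow}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rob}{\mathcal{R}^{\mathrm{ob}}}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}}
\newcommand{\Rpar}{\mathcal{R}^{\mathrm{par}}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Regret Against Generalized Expert Sequences under Partial Bandit Feedback Depends on the Direction of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax regret against an arbitrary class of expert selection sequences. Under full feedback it is governed by a Rademacher average, so the order of the rounds is irrelevant. We show that this fails under limited feedback, and we determine by how much. In the two-armed adversarial bandit, there is a class with minimax regret $\tilde\Theta(\sqrt T)$ whose time reversal has minimax regret $\tilde\Theta(T^{2/3})$. Conversely, no reordering of any class raises a regret of $R$ above $\tilde O(R^{4/3})$. When the observation probabilities are also adversarial and there are at least three experts, the exact exponent is $7/6$. In both settings we find all pairs of rates that a class and its reversal can have. For a fixed observation matrix, the order is irrelevant up to logarithms if and only if the matrix has no zero entry. Hence no complexity measure that treats the rounds symmetrically, such as cardinality, metric entropy or Rademacher complexity, characterizes the minimax regret. We give a symmetric bound whose worst case gap is the smallest possible.
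\end{abstract}

\section{Introduction}\label{sec:intro}

A central aim of online learning is to read the difficulty of a prediction problem off the class of strategies that the learner competes with. For full feedback and a class of expert sequences known in advance, this aim was met long ago. With two experts, the minimax regret equals a Rademacher average of the class \cite{cover,cl99}. In particular, although the game is sequential, its value does not change when the rounds are permuted.

In many applications the learner sees only some of the losses. The standard models are the adversarial bandit \cite{auer}, feedback graphs \cite{alon} and partial monitoring \cite{cls}. Gokcesu and Gokcesu \cite{source} consider partial bandit feedback, where the probability of seeing one expert after selecting another is chosen adversarially in each round. They compete against a general class of expert sequences, which covers switching and contextual experts, and they seek regret bounds that reflect how hard the competition is to learn.

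For $M$ experts, $T$ rounds and a class of $e^W$ sequences, the regret is $O(\sqrt{MWT})$ under bandit feedback \cite{auer}. Under partial bandit feedback, \cite{source} obtains $O(M^{1/3}W^{1/3}T^{2/3})$ for competitions of complexity $W$. These rates describe the worst class of a given complexity. Bounds that use more of the class have been built from Rademacher averages \cite{bistro,slks}, from chaining \cite{chaining} and from a sum of per round capacities \cite{eldowa}. All of them are symmetric in the rounds, and \cite{bistro,slks} treat i.i.d.\ contexts and contexts known in advance by the same argument. The decision-estimation coefficient \cite{dec} leaves a gap that depends on the logarithm of the class size. Recent progress concerns efficient algorithms for the worst case rate \cite{bh26} and the particular class of switching sequences \cite{zhang}. It is thus natural to look for an analogue of the Rademacher average that determines the regret of every class under limited feedback.

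In this work, we show that no symmetric analogue exists, and we find the exact size of the obstruction (Theorem~\ref{thm:main}). Up to logarithms, a permutation of the rounds can turn a minimax regret of $R$ into
\begin{align*}
\left(\min\{T,R^{\kappa}\}\,R^2\right)^{1/3}
\end{align*}
and into nothing larger. Here $\kappa=2$ for bandit feedback, and $\kappa=3/2$ for partial bandit feedback with at least three experts. Reversing time already attains this value. A single zero in a fixed observation matrix is enough for a polynomial gap (Theorem~\ref{thm:dich}). We also separate i.i.d.\ contexts from contexts given in a known order, and we show that the rate $W^{1/3}T^{2/3}$ is not minimax for a typical class. To our knowledge, it was not known that the order matters at all for a fixed feedback model.

The mechanism is as follows. Our class consists of families, each of which has many members but is uncertain only in its own block of rounds. In one direction of time, every family follows a default expert until its block arrives, so the learner has to pay to inspect every block. In the other direction, a family first plays its own signature, and the signatures of the waiting families cover all experts. While many families remain competitive, they explore on behalf of one another. Turning this into a guarantee against an adaptive adversary is the main step, and we do it with a potential built from a log-concave polynomial.

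\section{Problem Description}\label{sec:problem}

There are $M\geq2$ experts, indexed by $[M]=\{1,\ldots,M\}$, and $T\geq 2$ rounds. In round $t$, the adversary fixes losses $l_t\in[0,1]^M$ and a matrix $P_t\in[0,1]^{M\times M}$. The learner draws $i_t$ from a distribution $q_t$ that is a function of its past selections and observations. The loss of expert $m$ is revealed with probability $P_t(m,i_t)$, using fresh randomness, and then $P_t$ is disclosed. All matrices are \emph{admissible}, which means that every row sums to at least one.

\begin{example}
The all ones matrix gives full feedback and the identity $I$ gives bandit feedback. Every observable feedback graph \cite{alon} is admissible.
\end{example}

Let $\one_{t,m}$ indicate that $l_{t,m}$ is revealed. The observation probabilities and the importance weighted losses are
\begin{align}
o_{t,m}&=\sum_{m'}P_t(m,m')q_{t,m'}\geq\min_{m'}q_{t,m'},\label{eq:o}\\
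\hat l_{t,m}&=l_{t,m}\one_{t,m}/o_{t,m}.\nonumber
\end{align}
Given the past, $l_t$ and $P_t$, the estimate $\hat l_{t,m}$ has mean $l_{t,m}$ and second moment at most $1/o_{t,m}$. We write $\E_t$ for this conditional expectation.

A competition class is a set $\C\subseteq[M]^T$ known to the learner. The regret against $S=(s_1,\ldots,s_T)$ is
\begin{align*}
R_S=\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align*}
The minimax regret is the infimum over learners of the supremum of $\E[R_S]$ over adversaries and $S\in\C$. We consider three versions.
\begin{itemize}
\item $\Rob_P(\C)$: every $P_t$ equals a known matrix $P$, and the losses are fixed before the game.
\item $\Rad_P(\C)$: every $P_t$ equals $P$, and the losses may depend on the past and on private randomness.
\item $\Rpar(\C)$: both the losses and the matrices are chosen in this adaptive way. This is partial bandit feedback.
\end{itemize}
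Clearly $\Rob_P\leq\Rad_P\leq\Rpar$.

\begin{remark}
In \cite{source} the rows sum to exactly one. Our lower bounds on $\Rpar$ use only such matrices, so the results hold under either convention. Unlike \cite{source}, we take the loss range as known.
\end{remark}

For a permutation $\pi$ of $[T]$, let $\C^\pi$ consist of the sequences $(s_{\pi(1)},\ldots,s_{\pi(T)})$ with $S\in\C$. We write $\Crev$ when $\pi$ is the reversal. Our goal is to compare the minimax regrets of $\C$ and $\C^\pi$.

\section{The Framework}\label{sec:method}

All of our algorithms keep a distribution on a finite index set $\mathcal I$. As in \cite{source}, the indices are grouped into equivalence classes, but we use several groupings at once, each with its own learning rate. For $h=1,\ldots,H$, fix a partition of $\mathcal I$ into $N_h$ classes and a rate $\eta_h>0$. A distribution $p$ on $\mathcal I$ induces a distribution $p^h$ on the classes of partition $h$. Define
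\begin{align*}
\psi(p)=\sum_{h}\frac1{\eta_h}\sum_{c}p^h(c)\log p^h(c).
\end{align*}
Multilevel entropic regularizers of this kind appear in \cite{asadi}.

The performance measure of round $t$ is $\phi_t=\sum_h\phi_{t,h}$, where $\phi_{t,h}:\mathcal I\to\mathbb R$ is constant on the classes of partition $h$. We also fix continuous concave functions $V_1,\ldots,V_{T+1}$ of $p$, called potentials, with $V_{T+1}=0$. The weights $p_t$ are a minimizer of
\begin{align*}
\Phi_t(p)=\sum_{u<t}\E_p[\phi_u]+\psi(p)-V_{t+1}(p).
\end{align*}
The decrease of the potential is subtracted from the usual second order term.

\begin{lemma}\label{lem:ftrl}
If $\eta_h\phi_{t,h}\geq-1$ for all $t$ and $h$, then for every $\iota\in\mathcal I$,
\begin{multline*}
\sum_t\big(\E_{p_t}[\phi_t]-\phi_t(\iota)\big)\leq\sum_h\frac{\log N_h}{\eta_h}+\max_pV_1(p)\\
+\sum_t\Big(\sum_h\eta_h\E_{p_t}[\phi_{t,h}^2]-(V_t-V_{t+1})(p_t)\Big).
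\end{multline*}
\begin{proof}
For $0\leq t\leq T$, let $\mu_t$ be the minimum over $p$ of $\sum_{u\leq t}\E_p[\phi_u]+\psi(p)-V_{t+1}(p)$. By definition,
\begin{align}
\Phi_t(p_t)\geq\mu_{t-1}+(V_t-V_{t+1})(p_t).\label{eq:f1}
\end{align}
The function $\Phi_t-\psi$ is convex and finite, and the entropy has infinite slope at zero. Hence every $p_t^h$ has full support. Optimality of $p_t$ along the segment toward any $p$ then gives
\begin{align*}
\Phi_t(p)\geq\Phi_t(p_t)+\sum_h\eta_h^{-1}\mathrm{KL}(p^h\|p_t^h).
\end{align*}
We add $\E_p[\phi_t]$ and minimize each term of the sum separately. Since $e^{-x}\leq1-x+x^2$ for $x\geq-1$,
\begin{align}
\mu_t&\geq\Phi_t(p_t)-\sum_h\eta_h^{-1}\log\E_{p_t}[e^{-\eta_h\phi_{t,h}}]\nonumber\\
&\geq\Phi_t(p_t)+\E_{p_t}[\phi_t]-\sum_h\eta_h\E_{p_t}[\phi_{t,h}^2].\label{eq:f2}
\end{align}
Combine \eqref{eq:f1} and \eqref{eq:f2} and sum over $t$. The claim follows from $\mu_T\leq\sum_t\phi_t(\iota)$ and $\mu_0\geq-\sum_h\eta_h^{-1}\log N_h-\max V_1$.
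\end{proof}
\end{lemma}

The lemma holds for every realization, so $\iota$ may be chosen after the game.

\section{Algorithm Design and Regret Bounds}\label{sec:regret}

We first construct a class and bound its regret in both directions of time. We then bound the effect of a permutation on an arbitrary class. The last subsection shows that the two parts match.

\subsection{Preliminaries}

Constants in asymptotic notation may depend on $M$, on a fixed matrix $P$ and on fixed exponents. They never depend on $T$ or $\C$. A tilde hides powers of $\log T$, and logarithms are natural. We use the following facts.

\begin{enumerate}
\item Let $D$ be the Hamming diameter of $\C$. If $|\C|\geq2$, each minimax regret lies in $[1/2,D]$. For the lower bound, use one round in which two sequences differ. For the upper bound, follow any member of $\C$.
\item Adding rounds in which all sequences agree does not change a minimax regret.
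\item The divergence of $\mathrm{Ber}(a)$ from $\mathrm{Ber}(b)$ is at most $6(a-b)^2$ when $b\in[1/4,3/4]$. We combine this with the chain rule and Pinsker's inequality.
\item If $S$ is uniform on $N$ points and can be guessed from $Z$ with error probability at most $1/4$, then Fano's inequality gives $\log N\leq6\,I(S;Z)$.
\item Let $F=\E\max_{S\in\C}\sum_t\sigma_{t,s_t}$, with independent uniform signs $\sigma_{t,m}$. If $N$ members of $\C$ have pairwise Hamming distances above $\delta$, then $\delta\log N=O(F^2\log T)$. This is Sudakov's minoration together with the comparison of Gaussian and Rademacher averages \cite{lt}.
\item Let $f$ be a homogeneous multiaffine polynomial of degree $d\geq2$ with nonnegative coefficients, whose monomials are the bases of a matroid. Suppose that the Hessian of every partial derivative of order $d-2$ has at most one positive eigenvalue. Then $\log f$ is concave on the positive orthant \cite[Theorems 2.25 and 2.30]{lorentz}; see also \cite{alov}.
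\end{enumerate}

\subsection{The Competition Class}\label{sec:class}

Take integers $n$ and $k$, and set
\begin{gather*}
L=nk,\qquad T=nL,\qquad d=\lceil M\log(MT^2)\rceil,\\
K=T^{2k},\qquad Q=1+\log K.
\end{gather*}
We assume that $n\geq16M$ and $k\geq2d$. The rounds are divided into $n$ consecutive blocks of length $L$.

We need \emph{signatures} $c^1,\ldots,c^n\in[M]^T$ and \emph{words} $w^1,\ldots,w^K\in[M]^L$. A set $A\subseteq[n]$ is \emph{blind} in round $t$ if $\{c^j_t:j\in A\}\neq[M]$.

\begin{lemma}\label{lem:codes}
The signatures and words can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] Every $d$-subset of $[n]$ is blind in at most $d$ rounds.
\item[(ii)] For any $r\leq k$ positions and any symbols at these positions, the fraction of matching words lies in $[\frac56M^{-r},\frac76M^{-r}]$.
\item[(iii)] For any sets $X_1,\ldots,X_L\subseteq[M]$, fewer than $ML$ indices $i$ satisfy
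\begin{align}
\max_{\tau\leq L}\sum_{u\leq\tau}\Big(\frac{|X_u|}{2M}-\one\{w^i_u\in X_u\}\Big)\geq Q.\label{eq:list}
\end{align}
\end{enumerate}
\begin{proof}
Draw all symbols independently and uniformly.

A $d$-set is blind in a given round with probability at most $Me^{-d/M}\leq T^{-2}$. So (i) fails with probability at most $n^d\binom TdT^{-2d}\leq1/d!$.

There are at most $(ML+1)^k\leq T^k$ patterns in (ii), and $KM^{-2k}\geq T^k$. By Hoeffding's inequality, (ii) fails with probability at most $2T^k\exp(-T^k/18)$.

For (iii), fix the sets. Since $e^{x/2}(1-(1-e^{-1})x)\leq1$ on $[0,1]$, the exponential of the sum in \eqref{eq:list} is a supermartingale. Each index therefore satisfies \eqref{eq:list} with probability at most $e^{-Q}=1/(eK)$, independently of the others. At least $ML$ of them do so with probability at most $e^{-ML}$. A union bound over the sets gives $(2/e)^{ML}$.

The three failure probabilities sum to less than one.
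\end{proof}
\end{lemma}

Property (iii) is a prefix form of list recovery \cite{gi}. For $j\in[n]$ and $i\in[K]$, let $S^{j,i}$ be the sequence that
\begin{itemize}
\item follows the signature $c^j$ before block $j$,
\item follows the word $w^i$ during block $j$,
\item selects expert $1$ after block $j$.
\end{itemize}
These sequences form \emph{family} $j$. Family $0$ consists of the sequence that always selects expert $1$. The class $\C_{n,k}$ is the union of the families, and $\log|\C_{n,k}|=O(k\log T)$.

\subsection{Regret in the Reversed Order}

The next argument combines a slightly better default expert with a planted sequence that is hard to detect. This device is due to Marinov and Zimmert \cite{mz}. We let the adversary use it in any one of the $n$ blocks.

\begin{lemma}\label{lem:hard}
If $P(a,1)=0$ for some expert $a$, then
\begin{align*}
\Rob_P(\Crev_{n,k})\geq L/(2048M^2).
\end{align*}
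\begin{proof}
Fix a learner with regret at most $R$, and let $\mu=1/(32M)$. Given symbols $u_t\in[M]$, set
\begin{multline*}
l_{t,m}=\tfrac12+\mu\one\{m\neq1\}\\+\tfrac14\one\{m=a\}\big(\tfrac1M-\one\{u_t=a\}\big).
\end{multline*}
Call round $t$ a probe if $i_t\neq1$. Only a probe can reveal anything about $u_t$.

Under the law $\Pr_0$, the symbols are independent and uniform. Each probe then adds $\mu$ to the expected regret against family $0$. Hence there is a block whose number of probes $N$ satisfies $\E_0[N]\leq R/(\mu n)$, and so $\Pr_0(N\geq k)\leq R/(\mu L)$.

Under $\Pr_1$, the earlier rounds are unchanged, the symbols in this block spell a uniformly chosen reversed word, and all later losses are zero. Condition on the earlier symbols and on the coins of the learner and of the feedback. The event $N\geq k$ is then decided by a decision tree that reads fewer than $k$ symbols of the block. Applying Lemma~\ref{lem:codes}(ii) to its leaves gives $\Pr_1(N\geq k)\leq2\Pr_0(N\geq k)$. Thus
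\begin{align*}
\E_1[N]\leq k+2R/\mu.
\end{align*}

The reversed class contains a sequence $S$ that selects expert $1$ before the block and $u_t$ inside it. The expected regret against $S$ before the block is nonnegative. Inside the block, Lemma~\ref{lem:codes}(ii) gives
\begin{align*}
\E_1[l_{t,1}]\geq\tfrac12-\tfrac1{24M},\qquad\E_1[l_{t,s_t}]\leq\tfrac12+\mu-\tfrac5{48M}.
\end{align*}
These bounds differ by $\mu$. Moreover, a probe gains at most $1/4$ over expert $1$. Therefore
\begin{align*}
R\geq\mu L-\frac k4-\frac R{2\mu}\geq\frac{\mu L}2-\frac R{2\mu},
\end{align*}
where we used $n\geq16M$. This yields $R\geq\mu^2L/2$.
\end{proof}
\end{lemma}

\subsection{Bounding the Cost of the Current Family}

We return to the original order. Fix $\gamma\in[1/T,1/(2M)]$, and let $p[j]$ be the mass that $p$ gives to family $j$. For a round $t$ in block $j$, define
\begin{align*}
z_t(p)&=\min_m\sum_{j'>j:\ c^{j'}_t=m}p[j'],\\
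\rho_t(p)&=\frac{p[j]}{p[j]+z_t(p)+\gamma}.
\end{align*}
Thus $z_t$ is the exploration supplied by the waiting families. The ratio $\rho_t$ will bound the second order term of the current family. Its sum over all rounds can be of order $T$ if $p$ moves freely. The next lemma pays for this sum with a potential whose size is only about that of one block. A logarithmic barrier is used for a related purpose in \cite{corral}, at a cost linear in the number of base learners, which would be too large here.

\begin{lemma}\label{lem:pot}
There are continuous concave functions $U_t$ of $(p[1],\ldots,p[n])$ with
\begin{align*}
U_{T+1}=0,\quad U_1=O(L\log^2T),\quad U_t-U_{t+1}\geq\rho_t.
\end{align*}
\begin{proof}
For $j\leq n$, let $\xi_{t,j}$ be $p[j]$ times the fraction of the rounds of block $j$ that are at least $t$. Add $d$ dummy coordinates $\xi_{t,j}=\gamma/d$ for $n<j\leq n+d$. A set that contains a dummy is never blind. For $d$-subsets $A\subseteq[n+d]$, put
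\begin{align*}
y_t(A)&=1+\tfrac1L\,\#\{u\geq t:A\text{ is blind in round }u\},\\
Z_t&=\sum_{|A|=d}y_t(A)\prod_{j\in A}\xi_{t,j},\\
U_t&=2L\log(Z_t/Z_{T+1}).
\end{align*}
By Lemma~\ref{lem:codes}(i), $1\leq y_t(A)\leq1+d/L\leq2$. We have $Z_{T+1}=(\gamma/d)^d\leq Z_t\leq2(1+\gamma)^d$, which gives the bound on $U_1$.

For concavity, regard $Z_t$ as a polynomial in $\xi$. Its monomials are the bases of a uniform matroid. A derivative of order $d-2$ with a repeated variable vanishes. Any other has, on the remaining $n+2$ variables, the Hessian
\begin{align*}
\mathbf1\mathbf1^{\top}-I+G,
\end{align*}
where $G$ is symmetric with zero diagonal and entries in $[0,d/L]$. The operator norm of $G$ is at most $(n+1)d/L\leq1$. So $G-I$ is negative semidefinite, and the Hessian has at most one positive eigenvalue. By Fact~6 and continuity, $\log Z_t$ is concave on the part of the closed orthant where $Z_t>0$. Since $\xi_t$ is affine in $p$, the function $U_t$ is concave.

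Now let $t$ lie in block $j$. Let $e_r$ be the elementary symmetric polynomial of degree $r$ in the coordinates with index above $j$, dummies included. Let $Y$ be the part of $e_d$ that comes from sets blind in round $t$. Coordinates below $j$ are zero, and coordinate $j$ drops by $p[j]/L$ in this round. Hence
\begin{align*}
Z_t-Z_{t+1}&\geq(p[j]e_{d-1}+Y)/L,\\
Z_t&\leq2(p[j]e_{d-1}+e_d).
\end{align*}
Let $m$ attain the minimum in $z_t$. A set that is not blind contains a dummy or a family whose signature selects $m$. Therefore $e_d\leq Y+(z_t+\gamma)e_{d-1}$. Since $\log x\geq1-1/x$,
\begin{align*}
U_t-U_{t+1}\geq\frac{p[j]e_{d-1}+Y}{(p[j]+z_t+\gamma)e_{d-1}+Y}\geq\rho_t,
\end{align*}
as claimed.
\end{proof}
\end{lemma}

\subsection{Regret in the Original Order}

We learn the family at a small rate and the word at a large rate. We begin with two experts.

\begin{lemma}\label{lem:two}
If $M=2$, then
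\begin{align*}
\Rpar(\C_{n,k})=O\big((\sqrt T+\sqrt{kL})\log^2T\big).
\end{align*}
\begin{proof}
The indices are the pairs $(j,i)$ and one index for family $0$. Partition $1$ groups them by family, and partition $2$ consists of singletons. Set
\begin{gather*}
\gamma=1/T,\qquad\eta_1=1/\sqrt T,\\
\eta_2=\sqrt{k/L},\qquad V_t=10\eta_2U_t.
\end{gather*}
Let $x_{t,m}$ be the $p_t$-mass of the sequences that select $m$, and use $q_{t,m}=(1-2\gamma)x_{t,m}+\gamma$. This mixing costs at most $2$ in total.

In round $t$, let $a$ be an expert with the smaller mass and let $b$ be the other one. Define
\begin{align*}
\hat\Delta_t=\frac{l_{t,a}\one_{t,a}}{o_{t,a}}+\frac{(1-l_{t,b})\one_{t,b}}{o_{t,b}}-1\geq-1.
\end{align*}
Its conditional mean is $l_{t,a}-l_{t,b}$. By \eqref{eq:o},
\begin{align*}
\E_t[\hat\Delta_t^2]\leq\frac5{q_{t,a}}\leq\frac{10}{x_{t,a}+\gamma}.
\end{align*}
Take $\phi_t(S)=\one\{s_t=a\}\hat\Delta_t$. For $t$ in block $j$, let $\phi_{t,2}$ equal $\phi_t$ on family $j$ and zero elsewhere. Then $\phi_{t,1}=\phi_t-\phi_{t,2}$ is constant on every family.

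Let $y\leq p_t[j]$ be the mass of the members of family $j$ that select $a$. Since $x_{t,a}\geq y+z_t(p_t)$,
\begin{align*}
\E_t\sum_h\eta_h\E_{p_t}[\phi_{t,h}^2]&\leq10\eta_1+\frac{10\eta_2\,y}{y+z_t(p_t)+\gamma}\\
&\leq10\eta_1+10\eta_2\rho_t(p_t).
\end{align*}
By Lemma~\ref{lem:pot}, the potential cancels the last term. Taking expectations in Lemma~\ref{lem:ftrl} bounds $\E[R_S]$ by
\begin{align*}
O\Big(\frac{\log T}{\eta_1}+\eta_1T+\frac{k\log T}{\eta_2}+\eta_2L\log^2T\Big),
\end{align*}
which proves the claim.
\end{proof}
\end{lemma}

With three or more experts, the current family may need to observe through an expert that its likely words do not select. We explore that expert and bill the cost to the words. By Lemma~\ref{lem:codes}(iii), few words run up a large bill, and we move those to the small learning rate.

\begin{lemma}\label{lem:many}
For every $M$,
\begin{align*}
\Rpar(\C_{n,k})=O\big((T^{2/3}+\sqrt{kL})\log^2T\big).
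\end{align*}
\begin{proof}
The indices are the triples $(j,i,r)\in[n]\times[K]\times[ML]$ and one index for family $0$. Partition $1$ groups the triples by $(j,r)$, and partition $2$ consists of singletons. Set
\begin{gather*}
\gamma=T^{-1/3},\qquad\eta_1=T^{-2/3},\\
\eta_2=\sqrt{k/L},\qquad V_t=16M\eta_2U_t.
\end{gather*}

Each block keeps a list of word indices, initially empty. Outside block $j$, the triple $(j,i,r)$ recommends the selection of family $j$. Inside block $j$, it follows the $r$th listed word if the list has at least $r$ entries. Otherwise it follows $w^i$ and is called \emph{active}. Whether a triple is active, and what it recommends when it is not, depend only on $(j,r)$.

Let $t$ be the $u$th round of block $j$. Let $y_m$ be the $p_t$-mass of the active triples that recommend $m$, and let $y=\sum_my_m\leq p_t[j]$. Define
\begin{align*}
X_u&=\{m:y_m<y/(2M)\},\\
b_t(i)&=|X_u|/(2M)-\one\{w^i_u\in X_u\}.
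\end{align*}
We call $b_t(i)$ the bill of word $i$. At the end of the round, we append to the list every unlisted word whose total bill in this block has reached $Q$. By Lemma~\ref{lem:codes}(iii), the list always has fewer than $ML$ entries.

Raise each $y_m$ with $m\in X_u$ to $y/(2M)$. Take the required mass from the other $y_m$, keeping all of them at least $y/(2M)$. The mass moved is
\begin{align}
\sum_{m\in X_u}\Big(\frac y{2M}-y_m\Big)=\E_{p_t}[\one\{\text{active}\}\,b_t(i)].\label{eq:bill}
\end{align}
Add the recommendations of the inactive indices to obtain a distribution $x_t$ on $[M]$, and use $q_{t,m}=(1-M\gamma)x_{t,m}+\gamma$. By \eqref{eq:o},
\begin{align}
o_{t,m}\geq\max\Big\{\gamma,\ \frac{y+z_t(p_t)+\gamma}{4M}\Big\}.\label{eq:olow}
\end{align}

For an index that recommends $m$, set
\begin{align*}
\phi_{t,1}&=\one\{\text{inactive}\}\,\hat l_{t,m},\\
\phi_{t,2}&=\one\{\text{active}\}\,(\hat l_{t,m}+b_t(i)).
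\end{align*}
Both are at least $-1$. By \eqref{eq:bill}, $\E_t[l_{t,i_t}]\leq\E_t\E_{p_t}[\phi_t]+M\gamma$. We also have $\E_t[(\hat l_{t,m}+b_t(i))^2]\leq4/o_{t,m}$, so \eqref{eq:olow} gives
\begin{align*}
\E_t\sum_h\eta_h\E_{p_t}[\phi_{t,h}^2]\leq\frac{\eta_1}\gamma+16M\eta_2\rho_t(p_t).
\end{align*}
The potential cancels the last term.

Fix $S=S^{j,i}$; family $0$ is simpler, as it pays no bill. After the game, let $r$ be the position of $i$ in the list of block $j$, or $r=ML$ if $i$ was never listed. The index $\iota=(j,i,r)$ recommends $s_t$ in every round, and its total bill while active is at most $Q+1$. Thus
\begin{align*}
\sum_t\phi_t(\iota)\leq\sum_t\hat l_{t,s_t}+Q+1,
\end{align*}
and the right side does not involve $r$. Taking expectations in Lemma~\ref{lem:ftrl} bounds $\E[R_S]$ by
\begin{align*}
O\Big(\frac{\log T}{\eta_1}+\frac{\eta_1T}\gamma+\gamma T+\frac{k\log T}{\eta_2}+\eta_2L\log^2T+Q\Big).
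\end{align*}
Since $Q=O(k\log T)$ and $k\leq\sqrt{kL}$, the claim follows.
\end{proof}
\end{lemma}

\subsection{Regret in an Arbitrary Order}

From now on $\C$ is any class with $|\C|\geq2$. We extract from a learner for $\C$ an object that does not refer to the order, and we turn that object into a learner for $\C^\pi$.

For $\epsilon\in[1/T,1]^T$ and $\nu\in(0,1]$, write $|\epsilon|=\sum_t\epsilon_t$ and
\begin{align*}
\dist_\nu(S,S')=\sum_t\min\{1,\nu/\epsilon_t\}\one\{s_t\neq s'_t\}.
\end{align*}
A pair $(\epsilon,r)$ with $r\geq1$ is a \emph{certificate} for $\C$ if, for every $\nu\in(0,1]$, the class is covered by at most $e^{\nu r}$ balls of radius $r$ in $\dist_\nu$. Permuting $\epsilon$ turns a certificate for $\C$ into one for $\C^\pi$.

The next lemma uses chaining, in the spirit of \cite{cl99,chaining}. Its linear potential is a second order correction as in \cite{hk}.

\begin{lemma}\label{lem:chain}
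If $(\epsilon,r)$ is a certificate for $\C$, then
\begin{align}
\Rpar(\C)=O\big((r+(|\epsilon|r^2)^{1/3})\log T\big).\label{eq:cert}
\end{align}
If all entries of $P$ are positive, then $\Rad_P(\C)=O(r\log T)$.
\begin{proof}
Let $1\leq\theta\leq T$, and suppose that we ensure $o_{t,m}\geq\epsilon_t/\theta^2$ for all $t$ and $m$. Put $\nu_h=2^h/T^2$ for $0\leq h\leq H=\lfloor2\log_2T\rfloor$. For $S\in\C$, let $S^h$ be a nearest center of the cover at scale $\nu_h$. Since $\dist_{\nu_0}\leq1$, we may use a single center at level $0$.

Let $h(t)$ be the largest $h$ with $\nu_h\leq\epsilon_t/\theta$, and let $\tilde s_t=s^{h(t)}_t$. A round with $h(t)=h$ has weight at least $1/(2\theta)$ in $\dist_{\nu_h}$. Hence $\tilde S$ and $S$ differ in at most $2\theta r(H+1)$ rounds.

Take $\mathcal I=\C$. For $h\geq1$, partition $h$ groups the sequences by $(S^{h-1},S^h)$, so $\log N_h\leq2\nu_hr$. Set $\eta_h=\nu_h/\theta$ and
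\begin{align*}
\phi_{t,h}(S)=\one\{h\leq h(t)\}\big(\hat l_{t,s^h_t}-\hat l_{t,s^{h-1}_t}\big).
\end{align*}
Then $\eta_h|\phi_{t,h}|\leq1$, and $\phi_t(S)$ equals $\hat l_{t,\tilde s_t}$ up to a term that does not depend on $S$. Moreover, $\eta_h\E_t[\phi_{t,h}(S)^2]$ is at most
\begin{align*}
g_{t,h}(S)=\frac{2\theta\nu_h}{\epsilon_t}\one\{h\leq h(t),\ s^h_t\neq s^{h-1}_t\}.
\end{align*}
Since $\dist_{2\nu}\leq2\,\dist_\nu$, we have
\begin{align*}
\sum_tg_{t,h}(S)\leq2\theta\,\dist_{\nu_h}(S^h,S^{h-1})\leq6\theta r.
\end{align*}
Choose $V_t(p)=\sum_{u\geq t}\sum_h\E_p[g_{u,h}]$, and let $x_t$ be the law of $\tilde s_t$ under $p_t$. Lemma~\ref{lem:ftrl} now gives
\begin{align*}
\E\sum_t\big(\langle x_t,l_t\rangle-l_{t,s_t}\big)\leq10\,\theta r(H+1).
\end{align*}

It remains to choose $q_t$ and $\theta$. Both claims are trivial for bounded $T$, so assume that $T$ is large. For \eqref{eq:cert}, take $\theta=\max\{\sqrt M,(|\epsilon|/r)^{1/3}\}$ and
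\begin{align*}
q_{t,m}=(1-M\epsilon_t/\theta^2)x_{t,m}+\epsilon_t/\theta^2.
\end{align*}
The mixing costs at most $M|\epsilon|/\theta^2$. For a positive matrix, take $q_t=x_t$ and let $\theta^{-2}$ be its smallest entry.
\end{proof}
\end{lemma}

We obtain certificates in two ways. The first needs a guarantee only against oblivious adversaries.

\begin{lemma}\label{lem:obl}
Suppose that a learner has regret at most $R$ on $\C$ against oblivious adversaries under a matrix $P$. Then $\C$ has a certificate with $r=O(R\sqrt{\log T})$. If $P=I$, it can be chosen with $|\epsilon|=O(R^2\log T)$.
\begin{proof}
The random losses $(1-\sigma_{t,m})/2$ show that $F\leq2R$. Khintchine's inequality for two sequences gives $F\geq\sqrt D/2$, so $D\leq16R^2$.

Take $\epsilon_t=1$ for all $t$, so that $\dist_\nu$ is $\nu$ times the Hamming distance. A maximal subset of $\C$ with pairwise distances above $r$ gives a cover. By Fact~5, the logarithm of its size is $O(\nu R^2\log T/r)$. This is at most $\nu r$ for some $r=O(R\sqrt{\log T})$, which proves the first claim.

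Now let $P=I$ and fix $S^*\in\C$. It suffices to find a set $A$ of $O(R^2\log T)$ rounds outside of which every member of $\C$ differs from $S^*$ at most $32R$ times. Indeed, set $\epsilon_t=1$ on $A$ and $\epsilon_t=1/T$ elsewhere. The covers above then work with radius $r+64R$.

Start from $A=\emptyset$. Let $\delta$ be the largest number of deviations from $S^*$ outside $A$, and suppose that $\delta>32R$. We halve $\delta$ by adding $O(R^2)$ rounds. Put
\begin{align*}
\mu=\frac R\delta,\quad\Delta=8\mu,\quad\zeta=\min\Big\{\frac18,\frac1{200\Delta^2\delta}\Big\}.
\end{align*}
Under $\Pr_0$, the losses $l_{t,m}$ with $t\notin A$ and $m\neq s^*_t$ are independent $\mathrm{Ber}(\frac12+\mu)$, and all other losses equal $\frac12$. The guarantee against $S^*$ gives $\sum_{t\notin A}\Pr_0(i_t\neq s^*_t)\leq\delta$. Add to $A$ the rounds in which this probability exceeds $\zeta$. Their number is at most $\delta/\zeta=O(D+R^2)=O(R^2)$.

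Suppose that the set $E$ of deviations of some $S\in\C$ outside the enlarged set has $|E|>\delta/2$. Obtain $\Pr_1$ by lowering the mean of $l_{t,s_t}$ by $\Delta$ for $t\in E$. The divergence of the transcript under $\Pr_0$ from that under $\Pr_1$ is at most $6\Delta^2\zeta\delta$, so their total variation distance is at most $1/8$. Under $\Pr_1$, the learner thus selects $s_t$ with probability at most $1/4$ for each $t\in E$. Its expected loss is at least $T/2-\Delta|E|/4$. The expected loss of $S$ is at most
\begin{align*}
T/2+\mu\delta-\Delta|E|\leq T/2-3\Delta|E|/4.
\end{align*}
The regret is then at least $\Delta|E|/2>2R$, a contradiction. So $\delta$ is halved, and $O(\log T)$ steps suffice.
\end{proof}
\end{lemma}

A guarantee against adaptive adversaries reduces $|\epsilon|$ to the order of the diameter. The adversary centers its signal at the posterior mean, as with the innovations of filtering theory. The learner then sees the same law whether or not a signal is present.

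\begin{lemma}\label{lem:ada}
Suppose that a learner has regret at most $R\leq D$ on $\C$ against adaptive adversaries under bandit feedback. Then $\C$ has a certificate with $r=O(R\log T)$ and $|\epsilon|\leq5D$.
\begin{proof}
Fix $S^*\in\C$ and let $\mu=R/(4D)$. Under $\Pr_0$, the loss of $s^*_t$ is $\frac12$ and all other losses are independent $\mathrm{Ber}(\frac12+\mu)$. Define
\begin{align*}
\epsilon_t=\max\{1/T,\ {\textstyle\Pr_0}(i_t\neq s^*_t)\}.
\end{align*}
The guarantee against $S^*$ gives $|\epsilon|\leq1+R/\mu\leq5D$. Call round $t$ \emph{quiet} if $1-q_{t,s^*_t}\leq2\epsilon_t$, and let $\chi_t$ indicate this event. It is determined by the earlier transcript, and $\Pr_0(\chi_t=1)\geq1/2$.

Let $J=\lceil8\log T\rceil$ and $r=50JR\geq300R$. Fix $\nu$, and draw $S$ uniformly from a maximal set $\mathcal N\subseteq\C$ with pairwise distances above $r$ in $\dist_\nu$. We have to show that $\log|\mathcal N|\leq\nu r$.

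Let $Y$ be any side information jointly distributed with $S$. We describe an adversary that knows $(S,Y)$ and produces a transcript $Z$. Recursively in $t$, let
\begin{align*}
f_{t,m}&=\Pr(s_t=m\mid Y,Z_{<t}),\\
v_t&=\sum_{m\neq s^*_t}f_{t,m}(1-f_{t,m}),
\end{align*}
and put $\lambda_t=\frac14\min\{1,\nu/\epsilon_t\}$. The loss of $s^*_t$ is $\frac12$. Every other expert $m$ has a Bernoulli loss with mean
\begin{align*}
\tfrac12+\mu-\chi_t\lambda_t(\one\{s_t=m\}-f_{t,m}).
\end{align*}
Given $Y$, $Z_{<t}$ and $i_t$, this mean averages to $\frac12+\mu$. Hence $Z$ is independent of $Y$ and has the same law as under $\Pr_0$.

In particular, the expected loss of the learner is at least $T/2$. That of $S$ is at most $T/2+\mu D-\E\sum_t\chi_t\lambda_tv_t$. Averaging the guarantee over $(S,Y)$ gives
\begin{align}
\E\sum_t\chi_t\lambda_tv_t\leq2R.\label{eq:gain}
\end{align}
By Fact~3, the definition of a quiet round and $\epsilon_t\lambda_t\leq\nu/4$,
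\begin{align}
I(S;Z\mid Y)\leq12\,\E\sum_t\chi_t\epsilon_t\lambda_t^2v_t\leq6\nu R.\label{eq:info}
\end{align}

Run this experiment $J$ times with the same $S$, restarting the learner each time. In run $j$, let $Y$ consist of the earlier transcripts $Z^1,\ldots,Z^{j-1}$. The transcripts are then i.i.d. By Hoeffding's inequality, each round is quiet in at least $J/4$ runs, except with probability $e^{-J/8}\leq1/T$.

Define $\bar v_t\leq1$ in the same way as $v_t$, but conditioning on all $J$ transcripts. Further conditioning reduces variance on average, so \eqref{eq:gain} holds in every run with $\bar v_t$ in place of $v_t$. Summing over the runs gives
\begin{align*}
\sum_t\lambda_t\E[\bar v_t]\leq8R+\tfrac14.
\end{align*}
Let $S'$ be a fresh draw from the posterior of $S$ given all transcripts. Since $\Pr(s_t\neq s'_t)\leq2\E[\bar v_t]$ and $R\geq1/2$,
\begin{align*}
\E[\dist_\nu(S,S')]\leq64R+2\leq68R.
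\end{align*}
The separation of $\mathcal N$ implies $\Pr(S'\neq S)\leq1/4$. By Fact~4, the chain rule and \eqref{eq:info}, we get $\log|\mathcal N|\leq36J\nu R\leq\nu r$.
\end{proof}
\end{lemma}

Finally, a third expert limits the diameter. This is the standard revealing action argument \cite{cls,alon}.

\begin{lemma}\label{lem:diam}
If $M\geq3$, then $D\leq40\,\Rpar(\C)^{3/2}$.
\begin{proof}
Fix a learner with regret at most $R$, and let $\Delta=1/(10\sqrt R)\leq1/4$. Take $S,S'\in\C$ at distance $D$. All losses are zero in the rounds where they agree. In the other rounds, $s'_t$ has loss $\frac12$, the loss of $s_t$ is $\mathrm{Ber}(\frac12\pm\Delta)$ under $\Pr_\pm$, and the remaining experts have loss $1$. In every round, $P_t$ has a column of ones at an expert outside $\{s_t,s'_t\}$ and zeros elsewhere.

Under $\Pr_+$, each informative selection costs $1/2$ against $S'$, so there are at most $2R$ of them in expectation. The divergence between the transcripts is at most $48R\Delta^2$, and their total variation distance is at most $1/2$. Adding the regret against $S'$ under $\Pr_+$ to the regret against $S$ under $\Pr_-$ gives
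\begin{align*}
2R&\geq\Delta\sum_{t:\,s_t\neq s'_t}\big({\textstyle\Pr_+}(i_t\neq s'_t)+{\textstyle\Pr_-}(i_t=s'_t)\big)\\
&\geq\Delta D/2,
\end{align*}
which is the claim.
\end{proof}
\end{lemma}

\subsection{Minimax Regret Bounds}

We now combine the construction with the converse.

\begin{theorem}\label{thm:main}
Let $\R$ be one of $\Rob_I$, $\Rad_I$ and $\Rpar$. Set $\kappa=3/2$ if $\R=\Rpar$ and $M\geq3$, and set $\kappa=2$ otherwise.
\begin{enumerate}
\item[(a)] For every class $\C$ and permutation $\pi$, with $R=\R(\C)$,
\begin{align*}
\R(\C^\pi)=O\big((\min\{T,R^\kappa\}R^2)^{1/3}\log^2T\big).
\end{align*}
\item[(b)] Let $0<\alpha\leq\beta$. There are classes $\C\subseteq[M]^T$, one for each large $T$, with
\begin{align*}
\R(\C)=\tilde\Theta(T^\alpha),\qquad\R(\Crev)=\tilde\Theta(T^\beta)
\end{align*}
if and only if $3\beta\leq2\alpha+\min\{1,\kappa\alpha\}$.
\end{enumerate}
\begin{proof}
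(a) The claim is trivial for $|\C|=1$, so let $1/2\leq R\leq T$. For $\kappa=2$, apply Lemma~\ref{lem:obl} to a bandit learner with regret at most $2R$. It gives a certificate with $r=O(R\sqrt{\log T})$ and $|\epsilon|=O(\min\{T,R^2\log T\})$. For $\kappa=3/2$, apply Lemma~\ref{lem:ada} to a bandit learner with regret at most $\min\{2R,D\}$. With Lemma~\ref{lem:diam}, it gives $r=O(R\log T)$ and $|\epsilon|=O(\min\{T,R^{3/2}\})$. In both cases, permute the certificate and use \eqref{eq:cert} together with $\R\leq\Rpar$.

(b) Necessity follows from (a). For sufficiency, take
\begin{align*}
n=16M\lceil T^{2\beta-2\alpha}\rceil,\qquad k=\lfloor T^{2\alpha-\beta}/(32M)^2\rfloor.
\end{align*}
The condition implies $2\alpha-\beta\geq2\alpha/3>0$, so $k\geq2d$ for large $T$. The class $\C_{n,k}$ has $T_0=n^2k$ rounds, where $T_0\leq T^{3\beta-2\alpha}\leq T$. We pad it to length $T$ by Fact~2. Its parameters satisfy
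\begin{align*}
L=\Theta(T^\beta),\quad\sqrt{kL}=\Theta(T^\alpha),\quad T_0^{1/\kappa}\leq T^\alpha.
\end{align*}
For $\kappa=3/2$ we use Lemma~\ref{lem:many}. For $\kappa=2$ we build the class on two experts and use Lemma~\ref{lem:two}. Under bandit feedback, further experts change nothing, since the learner may ignore them and the adversary may give them loss $1$. In each case $\R(\C_{n,k})=\tilde O(T^\alpha)$.

Lemma~\ref{lem:hard} with $P=I$, followed by (a) at horizon $T_0$, gives
\begin{align*}
\Omega(T^\beta)\leq\R(\Crev_{n,k})&\leq\tilde O\big((T_0\,\R(\C_{n,k})^2)^{1/3}\big)\\
&\leq\tilde O(T^\beta).
\end{align*}
This determines $\R(\Crev_{n,k})$, and it forces $\R(\C_{n,k})=\tilde\Omega(T^\alpha)$.
\end{proof}
\end{theorem}

The corners of the region in (b) are $(\alpha,\beta)=(\frac12,\frac23)$ for $\kappa=2$ and $(\frac23,\frac79)$ for $\kappa=3/2$. They determine how well a symmetric complexity measure can perform.

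\begin{corollary}\label{cor:sym}
Let $\Gamma$ be any function of classes with $\Gamma(\C)=\Gamma(\Crev)$ and $\Gamma(\C)\geq\R(\C)$ for all $\C$. For some class, the ratio $\Gamma(\C)/\R(\C)$ is $\tilde\Omega(T^{1/6})$ if $\kappa=2$, and $\tilde\Omega(T^{1/9})$ if $\kappa=3/2$. The bound \eqref{eq:cert}, optimized over certificates, is invariant under all permutations and stays within these ratios, up to logarithms, for every class with $|\C|\geq2$.
\begin{proof}
For the first claim, use $\Gamma(\C)\geq\R(\Crev)$ at the corners. By the proof of Theorem~\ref{thm:main}(a), the second ratio is $\tilde O((\min\{T,R^\kappa\}/R)^{1/3})$. This expression is largest at $R=T^{1/\kappa}$.
\end{proof}
\end{corollary}

Next, we identify the observation matrices for which the symmetry of full feedback survives.

\begin{theorem}\label{thm:dich}
Fix an admissible matrix $P$.
\begin{enumerate}
\item[(a)] If all entries of $P$ are positive, then for every $\C$ and $\pi$,
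\begin{align*}
\Rad_P(\C^\pi)=O\big(\Rob_P(\C)\log^{3/2}T\big).
\end{align*}
\item[(b)] If $P$ has a zero entry, then there are classes with
\begin{align*}
\Rad_P(\C)=\tilde O(T^{2/3}),\qquad\Rob_P(\Crev)=\Omega(T^{7/9}).
\end{align*}
\end{enumerate}
\begin{proof}
Part (a) combines the first claim of Lemma~\ref{lem:obl} with the second claim of Lemma~\ref{lem:chain}. For (b), relabel the experts so that the zero lies in column $1$. Take $n=\Theta(T^{2/9})$ and $k=\Theta(T^{5/9})$ with $n^2k\leq T$, and apply Lemmas~\ref{lem:hard} and~\ref{lem:many}.
\end{proof}
\end{theorem}

Among observable feedback graphs, the order is therefore irrelevant only for the complete graph with all self-loops.

Our algorithms have two further consequences. For the first, regard $[T]$ as a set of contexts and each $S$ as the policy $\tau\mapsto s_\tau$.

\begin{corollary}\label{cor:iid}
There is a two-armed contextual bandit policy class on $T$ contexts with the following property. If the contexts are drawn uniformly and independently of the past, the minimax regret over $T$ rounds is $\tilde O(\sqrt T)$ against adaptive losses. If each context appears once, in a certain known order, it is $\Omega(T^{2/3})$ against oblivious losses.
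\begin{proof}
Take $\C_{n,n}$ with $T=n^3$ and $n$ large. The lower bound is Lemma~\ref{lem:hard}. For the upper bound, run the algorithm of Lemma~\ref{lem:two} with $V_t=0$, treating round $t$ as position $\tau_t$ of the sequences. The weights $p_t$ are independent of $\tau_t$. Hence, by Lemma~\ref{lem:pot},
\begin{align*}
\E[\rho_{\tau_t}(p_t)]=\frac1T\,\E\sum_{\tau=1}^T\rho_\tau(p_t)\leq\frac{\max U_1}T.
\end{align*}
Summing over $t$ gives the same bound as in Lemma~\ref{lem:two}.
\end{proof}
\end{corollary}

\begin{corollary}\label{cor:random}
Let $\C$ consist of $K\geq2$ independent uniform sequences in $[M]^T$, with $W=\log K\leq T$. With probability at least $1-(2/e)^{MT}$,
\begin{align*}
\Rpar(\C)=\tilde O\big(T^{2/3}+\sqrt{WT}\big).
\end{align*}
\begin{proof}
Regard the sequences as the words of a single block of length $L=T$. The proof of Lemma~\ref{lem:codes}(iii) applies to any $K$ and gives the stated probability. Run the algorithm of Lemma~\ref{lem:many} with $n=1$, $V_t=0$ and $\eta_2=\sqrt{W/T}$, and bound $\rho_t$ by $1$. The terms that involve $\eta_2$ and $Q$ become $O((W+\log T)/\eta_2+\eta_2T+W)$. The others are unchanged.
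\end{proof}
\end{corollary}

\begin{remark}
For $W=T^a$ with $0<a<1$, this is polynomially smaller than the rate $W^{1/3}T^{2/3}$ of \cite{source}. For a typical class, the cost of weak observability and the cost of a large class add rather than multiply.
\end{remark}

\section{Conclusion}

We have shown that, under limited feedback, the difficulty of a competition class is not determined by the class viewed as an unordered code. Reversing time can raise the minimax regret from $R$ to $R^{4/3}$ under bandit feedback, and to $R^{7/6}$ under partial bandit feedback with at least three experts. Up to logarithms, no reordering does more, and one unobserved entry already produces a polynomial gap. Any characterization of the regret for general classes must therefore use the order of the rounds.

We have treated $M$ as fixed and have not addressed running time. For partial bandit feedback with $M\geq3$ and an oblivious adversary, our bounds place the exponent in $[7/6,4/3]$ but do not determine it. The exact exponent for a general fixed matrix also remains open.

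\end{document}
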